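# Stabilizability of a Queue Subject to Activity-Dependent Server Performance Is Undecidable When Tasks Have Visible Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, La and Martins studied a discrete-time first-come-first-served queue whose non-preemptive server has an activity state that rises with work and falls with rest. They showed that the capacity, meaning the supremum of the stabilizable arrival rates, is found by a finite search and achieved by a threshold policy. We make one change to their model. Each task carries one of finitely many types, which is drawn independently, is visible to the scheduler, and selects the instantaneous service rate function.

Both conclusions then fail. Whether a given rational arrival rate is stabilizable is undecidable, even with 37 activity states and a fixed (large) number of types, although the capacity can be approximated to any accuracy. In an example with two activity states and two types, no policy that inspects a bounded number of queued tasks achieves the capacity. With $n$ activity states and arbitrarily many types, the worst-case factor lost by inspecting a fixed number of tasks is $\Omega(\log n)$ and $O(\log^2 n)$.

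## I. Introduction

Battery-powered transmitters and human operators perform differently depending on how much they have recently worked, so it can pay to let them rest while tasks wait. Lin, La and Martins [1] modeled this trade-off and solved the stabilization problem for an arbitrary instantaneous service rate function. It suffices to know whether the queue is empty and to compare the activity state with a threshold, which a finite search provides.

Their tasks are statistically identical. This article determines how much of their result remains when tasks differ. Our system has the same three components:

- The **queue** is first-come-first-served. Each task in it now has a *type*.
- The **server** is non-preemptive, and its activity state evolves exactly as in [1]. The probability of completing a task depends on that state and on the type.
- The **scheduler** sees the server and the types in the queue. It decides only when to start the task at the head of the queue.

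### A. Main Problems

We study the counterparts of the two problems solved in [1].

**P-i)** Is there a finite procedure that decides whether an arrival rate is stabilizable?

**P-ii)** Can a policy that inspects a bounded number of tasks stabilize every stabilizable rate? If not, how much does it lose?

### B. Motivating Example

A sensor must deliver two kinds of packets in order. Its battery is either charged (state 1) or low (state 2). A transmission attempt depletes a charged battery with probability $1/2$, and a rest period recharges a low one with probability $1/2$. Attempts succeed with probabilities

$$\mu_1(1)=\mu_1(2)=\mu_2(1)=\tfrac12,\qquad \mu_2(2)=\tfrac{29}{136},$$

where the subscript is the packet type. Suppose that the battery is low and the next packet has type 2. We will show that the choice between transmitting and recharging can hinge on a packet arbitrarily deep in the queue.

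### C. Preview of Results

**R-i)** Theorem 1 shows that the stabilizable rates are exactly those below a capacity $\nu^*$, which can be approximated to any accuracy. Theorem 2 shows that P-i) nevertheless has a negative answer, for 37 activity states and a fixed number of types.

**R-ii)** Theorem 3 answers P-ii) negatively for the example above. It also determines the worst-case loss with $n$ activity states to within a factor of order $\log n$.

### D. Related Literature

Savla and Frazzoli [2] proved that a threshold policy is maximally stabilizing in a deterministic model with identical tasks. The framework of [1] was used in [3] to reduce server utilization. The closest extension to ours is Lin's dissertation [4], which treats several task types held in *separate* queues and obtains stabilizability conditions and stabilizing policies of threshold type. Our results concern types that share one first-come-first-served queue.

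Gamarnik [5] and Gamarnik and Katz [6] proved that stability of queueing systems under a *given* priority-type policy is undecidable. Our question is whether *some* policy stabilizes a single queue with Bernoulli arrivals. From [7] we borrow the idea of letting a halting computation move a stationary quantity away from a known rational value. Lookahead is known to reduce delay in admission control [8] and to make planning in general Markov decision processes (MDPs) NP-hard [9]. Here the scheduler sees only tasks that have already arrived.

Emptiness of probabilistic automata is undecidable [10], even for triangular matrices [11] or for a fixed automaton whose final vector is the input [12]. We use the standard device from that area of squaring a difference of digit expansions. Those theorems do not apply directly, because the transition matrices of our server have one special form and random arrivals produce every sequence of types. Lemmas 3 and 4 and Step 4 in Section V-B address these obstacles. Lemma 4 is in the spirit of bidiagonal factorizations of totally positive matrices [13]. Indexing a grid by the exponents of two primes, as in Lemma 3, is a known device; see, e.g., [14].

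Finally, the logarithmic example in Theorem 3 is a multiscale relative of the coupon-collector bound for metrical task systems [15], and the upper bound uses the algorithm of [16].

**Paper Structure:** Section II gives the model and Section III the main results. Section IV introduces an auxiliary MDP, which is used in the proofs of Section V. Section VI concludes, and the appendices prove the lemmas.

## II. Stochastic Discrete-Time Framework

### A. Probabilistic Model

In each epoch $k=0,1,\dots$, a task arrives with probability $\lambda\in(0,1)$. It has type $i\in\{1,\dots,m\}$ with probability $p_i>0$.

The activity state $S_k$ lies in $\mathbb S=\{1,\dots,n\}$, where $n\ge2$. Suppose that $S_k=s$.

- If the server works on a task of type $i$, it completes the task with probability $\mu_i(s)\in(0,1)$, and the state moves to $s+1$ with probability $u_s$.
- If the server rests, the state moves to $s-1$ with probability $d_s$.

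Otherwise the state is unchanged. All these random choices are independent. We have $u_n=d_1=0$, and the other $u_s,d_s$ lie in $(0,1)$.

The server must rest when the queue is empty and must work while a started task is unfinished. Let $Q_k$ be the number of uncompleted tasks and $D_k$ the number of tasks completed before epoch $k$. Initially $Q_0=0$ and $S_0=1$. For $m=1$ this is the model of [1].

### B. Policies and Stability

**Definition 1.** A *policy* chooses between work and rest, possibly at random, using the entire history. It has *window $L$* if it uses no types other than those of the completed tasks and of the first $L$ tasks in the queue. It is *stationary* if it uses only the current activity state, the availability of the server and the list of queued types.

**Definition 2.** A policy is *stabilizing* if $(Q_k)$ is bounded in probability, and $\lambda$ is *stabilizable* if such a policy exists. A stationary policy is *strongly stabilizing* if the resulting Markov chain is irreducible and positive recurrent.

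The notion of stability in [1] lies between these two. Theorem 1 shows that all three give the same stabilizable rates.

## III. Main Results

Set $g_s=1+u_s/d_{s+1}$ and $\gamma_s=g_s/u_s$ for $s<n$. Let $g_n=1$ and $\Gamma=\sum_{s<n}\gamma_s$.

**Theorem 1 (Capacity).** There are numbers $\nu^*,\nu_1,\nu_2,\ldots\in(0,1)$, independent of $\lambda$, with the following properties.

1. The rate $\lambda$ is stabilizable if and only if $\lambda<\nu^*$.
2. A stabilizing policy with window $L$ exists if and only if $\lambda<\nu_L$. It can then be chosen deterministic, stationary and strongly stabilizing.
3. We have $1/\nu^*\le1/\nu_L\le1/\nu^*+\Gamma/L$. For rational data, $\nu_L$ is a computable rational number.

**Theorem 2 (Undecidability).** There exist an integer $m$, rational parameters $u_s,d_s$ on $n=37$ states, and rational functions $\mu_1,\dots,\mu_{m-1}$ such that, with $p_i=1/m$, the following problem is equivalent to the halting problem:

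> Given a rational function $\mu_m:\mathbb S\to(0,1)$ and a rational $\lambda$, is $\lambda$ stabilizable?

This holds even when all $\mu_i(s)$ and all nonzero $u_s,d_s$ lie in $[1/30,1/2]$.

**Theorem 3 (Bounded windows).** There are absolute constants $c,c'>0$ such that the following hold.

1. In the example of Section I-B, $\nu_L<\nu^*$ for every $L$.
2. For every $n\ge2$ and $L\ge1$, some system with $n$ states and $n+1$ types has $\nu^*\ge c\,(\ln n)\,\nu_L$.
3. Every system with $n$ states has $\nu^*\le c'(\ln n)^2\,\nu_1$.

**Remark 1.** We note three consequences.

- No computable function of the data bounds the window needed to stabilize a stabilizable rate. By Theorem 1, such a bound would decide the problem in Theorem 2.
- Theorem 3(1) uses the smallest nontrivial numbers of states and types, and both of its service rate functions are non-increasing.
- For $m=1$, Theorem 1 also settles the boundary case $\lambda=\nu^*$, which the two theorems of [1] do not cover.

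## IV. An Auxiliary MDP

As in [1], we consider a server that never runs out of tasks. Our auxiliary MDP advances by one task per step. Define

$$H(s)=\sum_{j=2}^{s}\frac1{d_j},\qquad G(s)=\sum_{j=s}^{n-1}\gamma_j .$$

Resting from $s$ down to $\sigma\le s$ takes $H(s)-H(\sigma)$ epochs on average.

Suppose that a task of type $i$ starts in state $\sigma$. Let $P_i(\sigma,\cdot)$ be the law of the state $S'$ just after its completion, and put

$$C_i(\sigma)=\mathbb E[\text{service time}+H(S')-H(\sigma)].$$

Equivalently, $C_i(\sigma)$ is the expected sum of $g_{S_k}$ over the epochs of service. Note that $C_i>1$ and that $P_i(\sigma,s')>0$ exactly when $s'\ge\sigma$.

At step $j$ of the auxiliary MDP, the server is in state $s_j$ and faces a task of type $w_j$. A *rule* chooses $\sigma_j\le s_j$ and pays $C_{w_j}(\sigma_j)$. Then $s_{j+1}$ is drawn from $P_{w_j}(\sigma_j,\cdot)$. The corresponding dynamic programming operators are

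$$(T_iV)(s)=\min_{\sigma\le s}\,(C_i+P_iV)(\sigma).$$

They are monotone and concave, and they commute with adding constants. Conditioning on one epoch shows that $U=C_i+P_iV$ satisfies, with $\mu=\mu_i(s)$,

$$U(s)=g_s+(1-u_s)\big[\mu V(s)+(1-\mu)U(s)\big]+u_s\big[\mu V(s+1)+(1-\mu)U(s+1)\big].\tag{1}$$

Let $\mathcal V$ be the set of functions with $0\le V(s)-V(s+1)\le\gamma_s$ for all $s<n$.

**Lemma 1.** If $V\in\mathcal V$, then $T_iV\in\mathcal V$ and $V\le T_iV\le V+C_i$.

*Proof.* See Appendix A. ∎

### A. Rules That Know All Types

For a word $w=w_1\cdots w_M$, write $T_w=T_{w_1}\cdots T_{w_M}$. Then $V_w=T_w0$ is the least expected cost of serving $w$. Let $\Lambda_M=\mathbb E V_w(1)$ for a random word of length $M$.

We have $V_w+V_{w'}(n)\le V_{ww'}\le V_w+V_{w'}(1)$. Hence $\Lambda_M$ is subadditive and $\mathbb EV_w(n)$ is superadditive, and by Lemma 1 they differ by at most $\Gamma$. Fekete's lemma gives a number $\nu^*\in(0,1)$ such that

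$$M/\nu^*\le\Lambda_M\le M/\nu^*+\Gamma\qquad\text{for all }M.\tag{2}$$

We will also use a telescoping identity. Let $F_1,\dots,F_{M+1}$ be functions on $\mathbb S$ determined by $w$, with $F_{M+1}=0$. Every rule started at $s_1=1$ satisfies

$$\mathbb E\sum_{j=1}^M C_{w_j}(\sigma_j)=\mathbb EF_1(1)+\sum_{j=1}^M\mathbb E\big[(C_{w_j}+P_{w_j}F_{j+1})(\sigma_j)-F_j(s_j)\big].\tag{3}$$

### B. Rules That Know the Next $L$ Types

Such rules control a finite MDP with states $(s,w_1\cdots w_L)$. It is communicating, as the choice $\sigma=1$ shows. By [17, Chs. 8–9], its optimal average cost is a constant, denoted $1/\nu_L$, which is attained by a deterministic stationary rule and is the value of a linear program. It is also the unique constant for which the optimality equation

$$1/\nu_L+h_w=T_{w_1}\bar h_w,\qquad \bar h_w:=\sum_ip_i\,h_{w_2\cdots w_Li},\tag{4}$$

has a solution consisting of functions $h_w$ on $\mathbb S$.

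## V. Proofs of the Main Results

### A. Proof of Theorem 1

No rule serves $M$ random tasks from state 1 at an expected cost below $\Lambda_M$. Planning in blocks of $L$ tasks costs at most $\Lambda_L$ per block. With (2), these facts give part 3. The next two steps then give parts 1 and 2.

**Step 1 (Necessity).** Fix a policy. Let $\nu=\nu_L$ if it has window $L$, and let $\nu=\nu^*$ in general. We claim that, for some $a$ and all large $k$,

$$\Pr\big(D_k\ge\nu k+a\sqrt k\ \big|\ \text{all arrival epochs}\big)\le\tfrac12 .\tag{5}$$

This suffices. If $\lambda\ge\nu$, the central limit theorem shows that more than $\nu k+(a+1)\sqrt k$ tasks arrive before epoch $k$ with probability bounded away from zero. By (5), $\Pr(Q_k\ge\sqrt k)$ is also bounded away from zero.

To prove (5), draw all types in advance and condition on the arrival epochs. Let $i$ be the type of the first uncompleted task, and let $V$ be a continuation function specified below. Define

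$$\Psi_j=H(S_j)+\begin{cases}(T_iV)(S_j)&\text{if the server is available,}\\ (C_i+P_iV)(S_j)&\text{if it is busy.}\end{cases}$$

Resting lowers $\Psi_j$ by at most 1 in expectation, since $T_iV$ is non-increasing. By (1), the same is true of working, provided that a completion is valued at $H+V$.

*Window $L$.* Take $V=\bar h_w$, where $w$ lists the next $L$ types, and reveal one new type at each completion. By (4), $j+\Psi_j-D_j/\nu_L$ is a submartingale with bounded increments, and $\Psi_j$ is bounded. Chebyshev's inequality for its martingale part gives (5).

*General policies.* Let $M=\lceil\nu^*k+a\sqrt k\rceil$, and reveal the word $w$ of the first $M$ types. While task $r$ is the first uncompleted one, take $V=V_{w_{r+1}\cdots w_M}$. Stop the process at the $M$-th completion, where we set $\Psi=H$.

The stopped process $j+\Psi_j$ is a submartingale that starts at $V_w(1)$. By Lemma 1, its increments are bounded uniformly in $M$. Let $Z_j$ be its martingale part, with $Z_0=0$. The event $D_k\ge M$ implies

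$$V_w(1)+Z_k\le k+H(n).$$

By (2), the left side has mean at least $k+a\sqrt k/\nu^*$. Changing one letter changes $V_w(1)$ by at most $\max_{i,s}C_i(s)$, by Lemma 1. The Efron–Stein inequality therefore bounds the variance of the left side by $O(M+k)$. For $k\ge a^2$ this is $O(k)$, with a constant independent of $a$. Chebyshev's inequality gives (5) for large $a$.

**Step 2 (Sufficiency).** Let $\lambda<\nu_L$. When the server is available and $0<Q<L$, let it work. When $Q\ge L$, let it work if and only if the current state itself attains the minimum defining $(T_{w_1}\bar h_w)(s)$.

Observe $s$, $Q$ and the first $\min(Q,L)$ types just after each completion. This gives a Markov chain, because the uninspected types remain independent. If $Q>L$, the server rests down to a minimizer $\sigma$, and the next completion takes $C_{w_1}(\sigma)+H(s)-\mathbb EH(S')$ epochs on average. By (4), the function

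$$Q+\lambda\big(h_w(s)+H(s)\big)$$

then has drift $\lambda/\nu_L-1<0$. Only finitely many states have $Q\le L$, and the mean time between completions is bounded.

The initial state is accessible from every state. Conversely, any list of types and any activity state can build up during one long service, so both the observed chain and the full chain are irreducible. Foster's criterion shows that the initial state has finite mean return time in the former, and hence in the latter. ∎

### B. Proof of Theorem 2

By Theorem 1 and (2), $\lambda$ is stabilizable if and only if $\Lambda_M<M/\lambda$ for some $M$. The problem therefore reduces to the halting problem. We construct the converse reduction in four steps.

**Step 1 (From matrix products to a queue).** Let $N=12$. For $z\in[0.07,0.08]^N$, define the $N\times N$ matrix $A(z)$ by declaring that $v'=A(z)v$ means

$$v'_l=(1-2z_l)v_l+z_l(v_{l+1}+v'_{l+1}),\qquad v_{N+1}=v'_{N+1}=0.\tag{6}$$

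This matrix is nonnegative and upper triangular, with diagonal entries $1-2z_l$. Transposing (6) shows that, for row vectors, $y'=yA(z)$ means

$$y'_l=(1-2z_l)(y_l+f_{l-1})+f_{l-1},\qquad f_l=z_l(y_l+f_{l-1}),\quad f_0=0.\tag{7}$$

Let $\mathcal D=\{v:v_1\ge\dots\ge v_N\ge0\}$, and let $\pi=(1,0,\dots,0)$.

**Definition 3.** A *cascade system* consists of a finite set $\mathcal E$ and the following rational data: vectors $z^e\in[0.07,0.08]^N$ and $b^e\in\mathcal D$ for $e\in\mathcal E$, a vector $z^*\in[0.07,0.08]^N$, and a number $\theta$. Put

$$\ell=\pi A(z^*),\qquad v_\emptyset=0,\qquad v_{ew}=b^e+A(z^e)v_w .$$

A word $w$ over $\mathcal E$ is a *witness* if $\ell v_w>\theta$.

**Lemma 2.** Fix a bound on $|\theta|$ and on the entries of the $b^e$. From any cascade system obeying it, one can compute a rational queueing system with 37 states and equally likely types $\mathcal E\cup\{\sharp\}$, and a rational $\lambda_0\in(0,1)$, such that $\nu^*>\lambda_0$ if and only if a witness exists.

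The parameters $u_s,d_s$ are fixed, $\mu_e$ depends only on $(z^e,b^e)$, and $\mu_\sharp$ depends only on $(z^*,\theta)$. All of them, except $u_n$ and $d_1$, lie in $[1/30,1/2]$.

*Proof.* See Appendix B. ∎

**Step 2 (Halting and matrices with a common diagonal).** There are an alphabet $\Sigma=\{0,\dots,q-1\}$, a map $\varphi:\Sigma^2\to\Sigma$ with $\varphi(0,0)=0$, and a set $\Sigma_h\subset\Sigma\setminus\{0\}$ for which the halting problem reduces to the following question. Given a finite input surrounded by zeros, does the cellular automaton $x_i\leftarrow\varphi(x_{i-1},x_i)$ ever display a symbol of $\Sigma_h$? If so, we say that the input *halts*.

To obtain $\varphi$, write a universal Turing machine as a radius-one cellular automaton and group the cells in pairs. Two adjacent pairs determine the new values of their two middle cells, and $\varphi$ returns this pair.

Fix the distinct exponents

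$$(\tau_1,\dots,\tau_{12})=(0,9,1,3,7,2,4,8,6,10,14,5).$$

**Lemma 3.** Let $0<\alpha\le1/(8q^2)$ be rational. There are rational upper triangular matrices $W_a$, $a\in\Sigma^2$, with diagonal $(\alpha^{\tau_l})_l$ and with second row and column zero off the diagonal, that have the following property. From any input one can compute a rational vector $\psi$ such that the input halts if and only if

$$\pi W_{a_k}\cdots W_{a_1}\psi>0\quad\text{for some }k\ge0\text{ and }a_1,\dots,a_k .$$

*Proof.* See Appendix C. ∎

**Step 3 (Factorization).** Let $\chi=0.85$ and $\beta=1999/2000$. Define $z^*$ by $1-2z_l^*=\chi\beta^{\tau_l}$, so that $z_l^*\in[0.075,0.078]$, and write $A_*=A(z^*)$. Fix $K\ge N$ such that $\alpha:=\beta^K\le1/(8q^2)$.

By (7), the first $l$ columns of $A(z^1)\cdots A(z^K)$ depend only on the first $l$ coordinates of $z^1,\dots,z^K$.

**Lemma 4.** Prescribe the first two coordinates of $z^1,\dots,z^K$ as rationals sufficiently close to those of $z^*$. Let $B$ be a rational upper triangular matrix, sufficiently close to $A_*^K$, whose leading $2\times2$ block is the one these coordinates determine. Then the other coordinates can be chosen rational so that

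$$A(z^1)\cdots A(z^K)=B.$$

Moreover, each $z^k$ tends to $z^*$ as the prescribed coordinates tend to those of $z^*$ and $B\to A_*^K$.

*Proof.* See Appendix D. ∎

**Step 4 (Excluding ill-formed sequences).** Lemma 4 lets a string of $K$ types simulate one matrix $W_a$. Since types arrive in every order, we must also ensure that no other string creates a false witness. We take the types to be the edges of a graph and penalize every word that is not a walk.

*The graph.* For a row vector $y$ with $y_1>0$, let $t(y)=y_2/y_1$. If $z_1=z_1^*$, then (7) gives

$$t(yA(z))=\big[(1-2z_2)(t(y)+z_1^*)+z_1^*\big]/\chi.\tag{8}$$

For $z=z^*$, this affine map has slope $\beta^9$ and a rational fixed point $t^*>0$. Hence $t(\pi A_*^k)$ increases strictly to $t^*$.

Choose a large integer $k_0$ and a small rational $\xi>0$. The vertices of our graph are distinct rational numbers, and its edge set $\mathcal E$ consists of:

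- an *entry path* through the vertices $t(\pi A_*^k)$, $1\le k\le k_0$, which starts at $t(\ell)$;
- a *link* of $K$ edges from the end of the entry path to $t^*$;
- one *cycle* of $K$ edges through $t^*$ for each $a\in\Sigma^2\cup\{\star\}$.

The inner vertices of the link and cycles are any distinct rationals in $(t^*,t^*+\xi)$. Set $W_\star=W_{(0,0)}$, and let $e_\star$ be the first edge of cycle $\star$.

On the entry path, let $z^e=z^*$. For any other edge $e$ from $t$ to $t'$, let $z_1^e=z_1^*$, and choose $z_2^e$ so that (8) maps $t$ to $t'$.

*The matrices.* The eigenvalues of $A_*$ are distinct, so $RA_*R^{-1}$ is diagonal for a rational unit upper triangular matrix $R$. Its first row is $\varrho=(1,t^*,\dots)$, and $\chi^{-k}\pi A_*^k\to\varrho$. Let $\Xi=\mathrm{diag}(1,\xi,\dots,\xi^{N-1})$. We assign a target matrix to the link and to each cycle, writing $\omega$ for the product of $1-2z_2^e$ along it.

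- For cycle $a$, the target is $\chi^KR^{-1}\Xi^{-1}W'_a\Xi R$. Here $W_a'$ is $W_a$ with its $(2,2)$ entry replaced by $\chi^{-K}\omega$.
- For the link, replace the $(2,2)$ entry of $A_*^K$ by $\omega$. Then change the first row so that the matrix maps $\chi^{-k_0}\pi A_*^{k_0}$ to $\chi^K\varrho$.

In each case the leading $2\times2$ block has diagonal $(\chi^K,\omega)$ and maps $(1,t)$ to $\chi^K(1,t^*)$, where $t$ is the starting vertex. These conditions determine the block, so it is the one Lemma 4 requires.

All targets tend to $A_*^K$ as $\xi\to0$ and $k_0\to\infty$. Lemma 4 therefore supplies the remaining coordinates of every $z^e$.

Write $A_e=A(z^e)$, and define the positive vector

$$v^*=(I-A_*)^{-1}(N,N-1,\dots,1)^{\mathsf T}.$$

Fix $\xi$ and $k_0$ so that every edge satisfies:

- **F1.** $z^e\in[0.07,0.08]^N$, and $1-2z_l^e<\chi$ for $l\ge2$.
- **F2.** $(I-A_e)v^*$ has positive, strictly decreasing entries.

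Consider the walk that follows the entry path, the link, and then cycles $a_k,\dots,a_1$. Multiplying $\ell$ by its matrices gives a positive multiple of

$$\pi W_{a_k}\cdots W_{a_1}\Xi R.\tag{9}$$

The modified $(2,2)$ entries have no effect, because the second coordinate of $\pi W'_{a_k}\cdots W'_{a_j}$ is always zero. Let $\hat\psi$ be a positive rational multiple of $R^{-1}\Xi^{-1}\psi$ with $\|\hat\psi\|_\infty\le1$.

*The offsets.* For a small rational $\eta>0$, put

$$x(t)=v^*+\eta\,(-t^2,2t,0,\dots,0)^{\mathsf T}.$$

Define $\theta=\ell\,x(t(\ell))$. For an edge $e$ from $t$ to $t'$, define

$$b^e=x(t)-A_e\,x(t')+\eta^2\,\mathbf 1\{e=e_\star\}\,\hat\psi .$$

For small $\eta$, independently of the input, F2 gives $b^e\in\mathcal D$, and $x(t)\ge0$ at every vertex.

Take an arbitrary word $w=e_1\cdots e_k$. Let $y^j=\ell A_{e_1}\cdots A_{e_j}\ge0$ and $t_j=t(y^j)$. The first entry of $y^j$ is $\chi^{j+1}$. Let $h_j$ be the head of $e_j$, with $h_0=t(\ell)$, and let $o_j$ be the tail of $e_{j+1}$. Telescoping $\ell v_w=\sum_{j<k}y^jb^{e_{j+1}}$ gives

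$$\ell v_w-\theta=-y^kx(h_k)-\eta J+\eta^2\sum_{j:\,e_{j+1}=e_\star}y^j\hat\psi,\tag{10}$$

where

$$J=\sum_{j=0}^{k-1}\chi^{j+1}\big[(t_j-o_j)^2-(t_j-h_j)^2\big].$$

We have $t_0=h_0$. By (8) and F1, we also have $|t_{j+1}-h_{j+1}|\le|t_j-o_j|$. Hence

$$J\ge(1-\chi)\sum_{j=0}^{k-1}\chi^{j+1}(t_j-o_j)^2.\tag{11}$$

*Case 1: the input halts.* Follow the entry path, the link, and the cycles of a word with positive value in Lemma 3. Then follow cycle $\star$ once and cycle $(0,0)$ many times. This word is a walk, so $J=0$. By (9), the last sum in (10) is a single fixed positive term, while $y^k\to0$ as the walk is extended. Thus a witness exists.

*Case 2: the input does not halt.* If $o_j=h_j$ for all $j<k$, then $J=0$. By (9) and Lemma 3, every term of (10) is then nonpositive.

Otherwise, let $r$ be the first index with $o_r\ne h_r$. Then $t_r=h_r$, so (11) gives

$$J\ge(1-\chi)\delta^2\chi^{r+1},$$

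where $\delta$ is the least distance between two vertices. The terms with $j<r$ in the last sum of (10) are nonpositive, as before.

To bound the other terms, consider the entrywise maximum of $A_*$ and the $A_e$. By F1, this triangular matrix has $\chi$ as a simple, strictly dominant eigenvalue. Hence $\sum_{j\ge r}\|y^j\|_1\le c_1\chi^{r+1}$ for a constant $c_1$ independent of the word and the input. If $\eta\le(1-\chi)\delta^2/c_1$, then (10) is nonpositive, and no witness exists.

Of all the data in this cascade system, only $b^{e_\star}$ depends on the input, and it is uniformly bounded. By Lemma 2 and Theorem 1, the input halts if and only if $\lambda_0$ is stabilizable. We take $e_\star$ to be type $m$. ∎

### C. Proof of Theorem 3

**Part 1.** Write $x=V(1)-V(2)\in[0,4]$ and $x^\circ=40/29$. By (1), $U(1)-U(2)$ equals $(x+4)/3$ for type 1 and $(x-x^\circ)/3$ for type 2. Thus

$$T_1:\ x\mapsto(x+4)/3,\qquad T_2:\ x\mapsto(x-x^\circ)^+/3 .$$

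The map $T_1T_2T_1$ fixes $x^\circ$, through $\frac{40}{29}\mapsto\frac{52}{29}\mapsto\frac4{29}\mapsto\frac{40}{29}$. It is non-decreasing, and strictly increasing near $x^\circ$.

A word beginning with $11$ has $x\ge16/9>x^\circ$, and a word beginning with $2$ has $x<1<x^\circ$. Now compare the upcoming sequences

$$2\,(121)^L\,11\cdots\qquad\text{and}\qquad 2\,(121)^L\,2\cdots.$$

They give $U(1)-U(2)$ opposite signs, with magnitudes bounded below by a positive constant depending only on $L$. An optimal deterministic stationary rule with window $L$ makes the same choice for both in state 2. It therefore errs on one of them.

Given all the types, $s_j=2$ has probability at least $2/3$ for every $j\ge2$. Apply (3) with $F_j=V_{w_j\cdots w_M}$. All summands are nonnegative, and all but $O(L)$ of them exceed a positive constant. Hence $1/\nu_L>1/\nu^*$.

**Part 2.** Let $\varepsilon_s=\varepsilon2^{-s}$, with $\varepsilon$ small in terms of $n$ and $L$. Take $u_s=d_{s+1}=\varepsilon_s$ for $s<n$, so that $g_s\le2$ and $\gamma_s=2/\varepsilon_s$. Use types $0,\dots,n$, with $p_s=n\varepsilon_s$ for $s\ge1$ and the remaining probability on type 0. Let $\mu_s(s)=\varepsilon_s$, and let $\mu_i(s)=1/2$ for $i\ne s$. Then

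$$\frac1{2\varepsilon_s}\le C_s(s)\le\frac2{\varepsilon_s},\qquad C_i(s)\le8\quad(i\ne s).\tag{12}$$

For the last bound, note that a task of type $i$ spends at most 2 epochs on average outside state $i$. If $i>s$, it reaches state $i$ unfinished with probability at most $\varepsilon_{i-1}=2\varepsilon_i$. It then stays there for at most $1/\varepsilon_i$ epochs on average.

*Lower bound on $1/\nu_L$.* Let $h=G/2\in\mathcal V$. Lemma 1 gives $C_i+P_iG\ge G$, so $C_i+P_ih\ge h+C_i/2$. For $\sigma<s$ we also have $h(\sigma)\ge h(s)+1/(2\varepsilon_s)$. Therefore

$$(T_sh)(s)\ge h(s)+1/(4\varepsilon_s).$$

Lemma 1 gives $T_wT_ih\ge T_wh$ for all $w$ and $i$. For $w=0^L$ and small $\varepsilon$, it also gives

$$(T_wT_sh)(s)-(T_wh)(s)\ge\frac1{4\varepsilon_s}-8L\ge\frac1{8\varepsilon_s}.$$

Thus, for every window $w$ and every choice $\sigma\le s$,

$$C_{w_1}(\sigma)+\sum_ip_i\,(P_{w_1}T_{w_2\cdots w_Li}\,h)(\sigma)\ge(T_wh)(s)+\frac n8\,\mathbf 1\{w=0^L\}.$$

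Summing along a trajectory yields $1/\nu_L\ge np_0^L/8\ge n/16$.

*Upper bound on $1/\nu^*$.* By Lemma 1, every sequence $\sigma_0=1,\sigma_1,\dots,\sigma_M$ in $\mathbb S$ satisfies

$$V_w(1)\le\sum_{j=1}^M\Big[C_{w_j}(\sigma_j)+\big(G(\sigma_{j-1})-G(\sigma_j)\big)^+\Big].\tag{13}$$

Let $\kappa=(\ln n)/8$ and $M_s=2^{s-1}\lfloor\kappa/p_1\rfloor$, so that $\kappa/2\le p_sM_s\le\kappa$. Take $M=M_n$. For each *scale* $s\ge2$, cut $w$ into consecutive blocks of length $M_s$. Call such a block *clean* if it contains no task of type $s$. Let $\sigma_j$ be the scale of the largest clean block containing $j$, or 1 if there is none.

The maximal clean blocks are disjoint, and $\sigma_j$ increases only where one of them begins. At scale $s$, this contributes at most $2/\varepsilon_s\le4nM_s/\kappa$ to (13). By (12), $C_{w_j}(\sigma_j)\le8$ unless $w_j=\sigma_j=1$.

Condition on $w_j=1$, and reveal the positions of types $1,2,\dots,n$ in turn. At stage $s$, each unrevealed task independently has type $s$ with probability at most $2p_s$. The scale-$s$ block containing $j$ is therefore clean with conditional probability at least

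$$(1-2p_s)^{M_s}\ge e^{-4\kappa}=n^{-1/2}.$$

Combining these estimates,

$$\frac1{\nu^*}\le\frac{\Lambda_M}{M}\le8+\frac{32n}{\ln n}+2n\,e^{-(n-1)/\sqrt n}=O\Big(\frac n{\ln n}\Big).$$

This proves part 2.

**Part 3.** In a *metrical task system*, an algorithm repeatedly sees a nonnegative cost function on a metric space and then moves to a point. It pays the distance moved plus the cost at that point. By [16], every $n$-point metric has a randomized online algorithm whose expected cost on any sequence is at most $O(\log^2n)$ times the offline optimum, plus a constant independent of the sequence.

Apply Brouwer's theorem on $\mathcal V$ modulo constants. It gives $h\in\mathcal V$ such that $\sum_ip_iT_ih-h$ is constant, and by (4) this constant is $1/\nu_1$. The functions $\Delta_i=T_ih-h$ are therefore nonnegative, with mean $1/\nu_1$ at every state.

Equip $\mathbb S$ with the metric $\rho(s,s')=|G(s)-G(s')|/2$. Each $\Delta_i$ is 2-Lipschitz, and $\mathcal V$ consists of the functions $G/2+Y$ with $Y$ 1-Lipschitz. The offline optimum for the costs $\Delta_{w_1},\dots,\Delta_{w_M}$ is given by

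$$Y_\emptyset=0,\qquad Y_{iw}(s)=\min_{s'}\big[\rho(s,s')+\Delta_i(s')+Y_w(s')\big].$$

These functions are 1-Lipschitz. Let $c_2=\max(h+G/2)$. We claim that $2V_w\ge h+G/2+Y_w-c_2$. This holds for the empty word. Inductively, concavity and Lemma 1 give

$$2T_iV_w\ge T_ih+T_i(G/2+Y_w)-c_2\ge h+G/2+\Delta_i+Y_w-c_2,$$

and $\Delta_i+Y_w\ge Y_{iw}$.

An online algorithm that moves from $s$ to $s'$ pays $\rho(s,s')+\Delta_i(s')\ge\Delta_i(s)/2$. On a random word, $s$ is independent of $i$. Hence

$$\frac M{2\nu_1}\le O(\log^2n)\,\mathbb EY_w(1)+O(1)\le O(\log^2n)\,\Lambda_M+O(1).$$

Dividing by $M$ and letting $M\to\infty$ completes the proof. ∎

## VI. Conclusion

The finite search and the simple optimal policy of [1] depend on the tasks being alike. With visible types in a common queue, stabilizability becomes undecidable, and a fixed window can lose a factor of order $\log n$. The capacity can still be approximated, and inspecting only the head of the queue loses a factor of at most $O(\log^2n)$.

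The reduction in Theorem 2 uses many types and non-monotonic service rate functions. We do not know whether undecidability persists with two types or with monotonic functions. The gap between $\log n$ and $\log^2n$ in Theorem 3 also remains open.

## Appendix A: Proof of Lemma 1

Let $U=C_i+P_iV$, $\tilde U=U-G$ and $\tilde V=V-G$. The function $\tilde V$ is non-decreasing, and $\tilde U(n)=\tilde V(n)+1/\mu_i(n)$.

For $s<n$, subtract the identity $G(s)=g_s+(1-u_s)G(s)+u_sG(s+1)$ from (1). This shows that $\tilde U(s)$ is a convex combination of $\tilde V(s)$, $\tilde V(s+1)$ and $\tilde U(s+1)$. Downward induction gives

$$\tilde V(s)\le\tilde U(s)\le\tilde U(s+1).$$

Thus $U\ge V$ and $U(s)-U(s+1)\le\gamma_s$. Taking running minima gives $T_iV\ge V$ and $T_iV\in\mathcal V$. Finally, $P_iV\le V$ because $V$ is non-increasing, so $T_iV\le V+C_i$. ∎

## Appendix B: Proof of Lemma 2

*The server.* Let $n=3N+1=37$. For $l\le N$, call $\{3l-2,3l-1,3l\}$ *level $l$*, and let $\{n\}$ be level $N+1$. For $s<n$, set $u_s=1/2$. Set $d_{s+1}=1/30$ if $3\mid s$, and $d_{s+1}=1/2$ otherwise. Then $g$ takes the values $2,2,16$ on each level $l\le N$.

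Put $z^\sharp=z^*$ and $b^\sharp=(-\theta,0,\dots,0)^{\mathsf T}$, and let $\varepsilon>0$ be a small rational. Consider a type with data $(z,b)$, and set $b_{N+1}=0$. Let $\mu(n)=1/10$. On the three states of level $l$, let $\mu=(1-r)/(1+r)$, with $r$ equal respectively to

$$r_1=2-20z_l+\tfrac{\varepsilon}{4}(b_l-z_lb_{l+1}),\qquad r_2=3z_l/r_1,\qquad r_3=\tfrac13 .$$

At $\varepsilon=0$ we have $r_1\in[0.4,0.6]$ and $r_2\in[0.35,0.6]$. For small $\varepsilon$, all values of $\mu$ therefore lie in $[1/10,1/2]$.

For $s<n$, equation (1) becomes

$$U(s)=g_s(1+r)+\tfrac{1-r}2\big(V(s)+V(s+1)\big)+rU(s+1).$$

Let $[v]$ denote the function equal to $\varepsilon v_l$ on level $l$, where $v_{N+1}=0$. Take $V=[v]$, and write $U(3l-2)=10+\varepsilon v'_l$. Then $v'_{N+1}=0$, and

$$\begin{aligned}
U(3l)&=\tfrac13\big[74+\varepsilon(v_l+v_{l+1}+v'_{l+1})\big],\\
U(3l-1)&=2(1+r_2)+(1-r_2)\varepsilon v_l+r_2U(3l),\\
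U(3l-2)&=2+4r_1+80z_l+\varepsilon\big[(1-2z_l)v_l+z_l(v_{l+1}+v'_{l+1})\big].
\end{aligned}$$

Substituting $r_1$ and comparing with (6) gives the exact relation

$$v'=b+A(z)v.\tag{14}$$

Downward induction in (6) shows that $A(z)$ preserves $\mathcal D$ and has all row sums below 1. By compactness, the row sums are bounded away from 1. Hence the vectors $v_w$ lie in $\mathcal D$ and are uniformly bounded.

As $\varepsilon\to0$, the values of $U$ on a level tend uniformly to $10$, to $2+80r_2/3>11$, and to $74/3$. Fix $\varepsilon$, depending only on the given bound, so that the first value is the smallest for every type and every $v=v_w$.

*The baseline rule.* Start tasks of type $\sharp$ in state 1, and start all other tasks in the first state of the current level. Let $1/\lambda_0$ be the average cost of this rule. It is a stationary mean of a finite irreducible chain with rational data, so $\lambda_0\in(0,1)$ is a computable rational.

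For a finite sequence of types, let $F_j$ be the baseline's expected cost from task $j$ onward. This function is constant when task $j$ has type $\sharp$. By (14) and backward induction, $F_j$ equals $[v_w]$ plus a constant, where $w$ is the longest $\sharp$-free word starting at position $j$.

Now consider $U=C_i+P_i[v_w]$.

- If $i\in\mathcal E$, then $v'=v_{iw}\in\mathcal D$. The baseline's choice therefore minimizes $U$ over the admissible states.
- If $i=\sharp$, then $U(1)=10+\varepsilon(\ell v_w-\theta)$ and $U(n)=10$. Also $U(3l-2)\ge10$ for all $l\ge2$.

If there is no witness, the baseline's choice is always a minimizer. Backward induction shows that the baseline is optimal, so $\nu^*=\lambda_0$.

If $w$ is a witness, modify the baseline as follows. When the state is $n$ and the upcoming types begin with $\sharp w\sharp$, start the task in state $n$. In (3), each such step contributes $-\varepsilon(\ell v_w-\theta)<0$, and every other step contributes zero. At all but boundedly many positions, the modification applies with probability at least

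$$m^{-|w|-2}\min_{i,s}P_i(s,n)>0.$$

Hence $1/\nu^*<1/\lambda_0$. ∎

## Appendix C: Proof of Lemma 3

*Encoding the computation.* Let the input be $\iota_0,\dots,\iota_r$. Put $\hat c_j=\iota_i$ if $j=3^i7^{r-i}$ with $0\le i\le r$, and put $\hat c_j=0$ otherwise. For integers $j\ge1$, define

$$c_j=\varphi(c_{j/3},c_{j/7})+\hat c_j,$$

where terms with non-integer indices are zero. By induction, $(c_{3^i7^{r+t-i}})_{0\le i\le r+t}$ is the configuration of the automaton at time $t$, and all other $c_j$ vanish. Thus the input halts if and only if some $c_j$ lies in $\Sigma_h$. Let $a_j^*=(c_{j/3},c_{j/7})$.

*The matrices.* For $a=(a',a'')\in\Sigma^2$, put

$$x_1(a)=a'+qa'',\qquad x_3(a)=\varphi(a),\qquad x_7(a)=q\varphi(a).$$

For letters $a_1,\dots,a_k$, define

$$X_i=\sum_{j=1}^kx_i(a_j)\,\alpha^{ij}\quad(i=1,3,7),\qquad Z=\sum_{j=1}^k\mathbf 1\{a_j'\in\Sigma_h\}\,\alpha^{5j}.$$

Reading the letters in the order $a_k,\dots,a_1$ computes these sums from zero by the updates

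$$X_i\leftarrow\alpha^i\big(X_i+x_i(a)\big),\qquad Z\leftarrow\alpha^5\big(Z+\mathbf 1\{a'\in\Sigma_h\}\big).$$

Consider the row vector

$$\big(1,\ 0,\ X_1,\ X_3,\ X_7,\ X_1^2,\ X_1X_3,\ X_1X_7,\ X_3^2,\ X_3X_7,\ X_7^2,\ Z\big).$$

An update multiplies its $l$-th coordinate by $\alpha^{\tau_l}$ and adds a combination of earlier coordinates. The second coordinate interacts with no other. This defines matrices $W_a$ of the required form.

Choose $\psi$ so that its product with this row vector is $Z-\Delta^2$, where

$$\Delta=X_1-X_3-X_7-\sum_j\hat c_j\big(\alpha^{3j}+q\alpha^{7j}\big).$$

*Correctness.* Set $a_j=(0,0)$ for $j>k$. Collecting powers gives $\Delta=\sum_{j\ge1}\delta_j\alpha^j$, with integer coefficients $|\delta_j|\le2q^2$. The bound on $\alpha$ implies

$$\Big|\sum_{i>j}\delta_i\alpha^i\Big|\le\alpha^j/2 .$$

If $a_i=a_i^*$ for all $i<j$, then

$$\delta_j=(a_j'-c_{j/3})+q(a_j''-c_{j/7}),$$

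which vanishes if and only if $a_j=a_j^*$.

Suppose that some $c_j$ lies in $\Sigma_h$. Take $a_i=a_i^*$ for $i\le k$, with $k\ge3j$. Then $Z\ge\alpha^{15j}$ and $\Delta^2\le\alpha^{2k}$, so $Z>\Delta^2$ for large $k$.

Suppose instead that the input does not halt. If $Z=0$, then $Z-\Delta^2\le0$. Otherwise, let $j$ be the least index with $a_j'\in\Sigma_h$. Then $a_j\ne a_j^*$, so the first nonzero $\delta_i$ has $i\le j$. Consequently,

$$\Delta^2\ge\alpha^{2j}/4\ge2\alpha^{5j}\ge Z .\qquad∎$$

## Appendix D: Proof of Lemma 4

We match the columns $l=3,\dots,N$ in turn. Suppose that all coordinates below $l$ have been chosen.

Multiply each of the first $l-1$ unit row vectors successively by $A(z^1),\dots,A(z^K)$. Let $\phi_k\in\mathbb Q^{l-1}$ collect the resulting values of $f_{l-1}$ in (7) at the $k$-th multiplication. These vectors depend only on coordinates already chosen.

Put $\omega_k=\prod_{j>k}(1-2z_l^j)$, so that $\omega_K=1$. By (7), column $l$ of the product has diagonal entry $\omega_0$, and its part above the diagonal is

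$$\sum_{k=1}^K(\omega_{k-1}+\omega_k)\,\phi_k.\tag{15}$$

Set $\omega_0=B_{ll}$, and set $\omega_k=(1-2z_l^*)^{K-k}$ for $k\ge l$. Equating (15) with the corresponding part of $B$ gives a square linear system for $\omega_1,\dots,\omega_{l-1}$. Its columns are $\phi_k+\phi_{k+1}$, for $1\le k<l$.

We show that this system is nonsingular at the base point, where every $z^k$ equals $z^*$. There

$$\phi_k+\phi_{k+1}=(I+A')(A')^{k-1}\phi_1,$$

where $A'$ is the leading block of $A_*$ of order $l-1$. The eigenvalues of $A'$ are positive, so $I+A'$ is invertible.

If the columns were dependent, the vectors $(A')^j\phi_1$, $j\ge0$, would span a proper invariant subspace. Some left eigenvector $y$ of $A'$, with eigenvalue $\chi'>0$, would then annihilate $\phi_1$. In the notation of (7), this says that $f_{l-1}=0$.

Whenever $f_j=0$ with $j\ge1$, equation (7) gives $y_j=-f_{j-1}$ and $\chi'y_j=f_{j-1}$. Hence $y_j=f_{j-1}=0$. Downward induction yields $y=0$, a contradiction.

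By Cramer's rule, the solution is a rational function of the data and is continuous near the base point. At that point it is $\omega_k=(1-2z_l^*)^{K-k}$. Setting

$$z_l^k=\tfrac12\big(1-\omega_{k-1}/\omega_k\big)$$

therefore gives rational coordinates that match column $l$ and tend to $z_l^*$. This completes the induction. ∎

## References

[1] M. Lin, R. J. La and N. C. Martins, "Stabilizing a queue subject to activity-dependent server performance," arXiv:1903.00135.

[2] K. Savla and E. Frazzoli, "Maximally stabilizing task release control policy for a dynamical queue," arXiv:0909.3651.

[3] M. Lin, N. C. Martins and R. J. La, "Queueing subject to action-dependent server performance: Utilization rate reduction," arXiv:2002.08514.

[4] M. Lin, *New Approaches for Analyzing Systems with History-Dependent Efficiency*, Ph.D. dissertation, University of Maryland, 2020.

[5] D. Gamarnik, "On deciding stability of constrained homogeneous random walks and queueing systems," *Math. Oper. Res.*, vol. 27, 2002.

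[6] D. Gamarnik and D. Katz, "On deciding stability of multiclass queueing networks under buffer priority scheduling policies," arXiv:0708.1034.

[7] D. Gamarnik, "Computing stationary probability distributions and large deviation rates for constrained random walks. The undecidability results," arXiv:math/0204268.

[8] J. Spencer, M. Sudan and K. Xu, "Queuing with future information," arXiv:1211.0618.

[9] C. Pla, H. Richard, M. Abeille, N. Merlis and V. Perchet, "On the hardness of reinforcement learning with transition look-ahead," arXiv:2510.19372.

[10] A. Paz, *Introduction to Probabilistic Automata*, Academic Press, 1971.

[11] P. C. Bell, "Polynomially ambiguous probabilistic automata on restricted languages," arXiv:1902.09407.

[12] G. Rote, "Probabilistic finite automaton emptiness is undecidable," arXiv:2405.03035.

[13] S. Fomin and A. Zelevinsky, "Total positivity: Tests and parametrizations," *Math. Intelligencer*, vol. 22, 2000.

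[14] R. Greenfeld and T. Tao, "Undecidability of translational monotilings," arXiv:2309.09504.

[15] A. Borodin, N. Linial and M. E. Saks, "An optimal on-line algorithm for metrical task system," *J. ACM*, vol. 39, 1992.

[16] S. Bubeck, M. B. Cohen, J. R. Lee and Y. T. Lee, "Metrical task systems on trees via mirror descent and unfair gluing," arXiv:1807.04404.

[17] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*, Wiley, 2005.
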